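# Spanning Trees and Hierarchical Clustering in Arbitrary Metrics under Joint Node Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private algorithms for spanning trees and linkage clustering typically hide only small changes in the distances, or else search a public ambient space. We remove both restrictions. The input is a metric on at most $n$ users, given only by its distance matrix, with distances in a known range $[1,\Phi]$. A user may be deleted together with all of their distances. Under $(\varepsilon,\delta)$-joint differential privacy, we publish an unlabeled synthetic graph and privately tell each user where they attach to it.

Let $k=O(\varepsilon^{-6}\log^6(n\log(2\Phi)/\delta))$, and suppose there are at least $k$ users. With probability $1-\delta$, the resulting hierarchy lies, up to a constant factor and for all pairs at once, between two HDBSCAN hierarchies with density parameters at most $k$. The output also orders the users along a spanning path whose length is within $O(k)$ of the minimum spanning tree, with no additive error. The running time is $n^{O(k)}\log(2\Phi)$ in general, and polynomial for Euclidean embeddings of any dimension when $\delta\ge 1/\mathrm{poly}(n)$. Without the triangle inequality, the same clustering task requires $k=\Omega(\sqrt{n/\log n})$ for $\varepsilon\le1$ and $\delta\le 1/n$. Our main tool is a sampler that forms groups from private pairwise relations, at a privacy cost independent of the number of groups.

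## 1 INTRODUCTION

Many clustering pipelines begin with a similarity graph whose nodes are people. The weights may be distances between embeddings, edit distances between records, or the output of a learned model. A minimum spanning tree (MST) of this graph determines the single-linkage hierarchy, and density-based methods such as HDBSCAN are built from similar trees.

Zou et al. (2026) showed that geometry makes the private analysis of these graphs much more accurate. For Euclidean points in any dimension, they approximate the MST within a factor $1+O(\eta)$ and additive error $\tilde O(\rho/(\varepsilon\eta^2))$ per edge. For general graphs they prove a lower bound of $\Omega(\rho\sqrt n)$ per edge. Their privacy notions, however, hide only a change of size $\rho$ at one node. They do not hide whether a person is in the data, or which cluster that person belongs to.

We ask whether geometry still helps when a whole node must be hidden, and how much geometry is needed. We show that the triangle inequality is enough.

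Under such a guarantee, useful cluster labels cannot be published (Qiu and Yi, 2025). We therefore use *joint* differential privacy (Kearns et al., 2014), in which each user receives their own label.

**Definition 1.** *Random variables $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if $\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X,Y$ exchanged.*

*Consider an algorithm with one public output and one private output per user. It is $(\varepsilon,\delta)$-jointly node-private if, for every input and user $x$, the following are $(\varepsilon,\delta)$-indistinguishable:*

- *the public output together with the private outputs of all users other than $x$;*
- *the entire output on the input with $x$ deleted.*

Thus $x$ is protected even if all other users pool what they receive. The public output alone satisfies standard node differential privacy (Dwork et al., 2006; Kasiviswanathan et al., 2013). Applying the definition twice covers an arbitrary replacement of $x$.

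### 1.1 Related Works

Sealfon (2016), Pagh et al. (2025) and Imola et al. (2026) study private MSTs when the nodes are public and the weights change slightly. The distance-based notion used by Zou et al. (2026) comes from Epasto et al. (2023).

Algorithms that hide a whole point usually assume a public space. For a public metric on $N$ locations, a random tree gives an expected $O(\log N)$-approximate private Steiner tree (Gupta et al., 2010). This is optimal for trees published under pure privacy (Bhalgat et al., 2011). Qiu and Yi (2025) publish approximate DBSCAN regions in Euclidean space under pure privacy, with a slack in the density parameter that is exponential in the dimension. Ghazi et al. (2020) find dense Euclidean balls privately in high dimension. In these works users can locate themselves in a published object, as in the billboard model of Hsu et al. (2014). A distance matrix supplies no public candidates for such an object. We know of no earlier guarantee for linkage clustering or spanning trees of a general metric under Definition 1.

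Several ingredients have precedents.

- Groups of a guaranteed minimum size are studied without differential privacy by Aggarwal et al. (2006), and with pointwise guarantees by Epasto et al. (2022).
- Our sampler has the form of the exponential mechanism (McSherry and Talwar, 2007), except that its range consists of sets of private users.
- Charging a user only until removal is the idea behind private set cover (Gupta et al., 2010) and the slicing method of Cohen et al. (2023).
- Our second phase combines the greedy spanner (Althöfer et al., 1993) with individually charged threshold tests (Kaplan et al., 2021; Dhulipala et al., 2023).

### 1.2 Problem Setting

The input is a set $V\subseteq[n]$ of users and a metric $d$ on $V$. Distances between distinct users lie in $[1,\Phi]$. Only $n\ge2$ and $\Phi$ are public. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We write $B(x,r)$ for the closed ball in $V$, and we count running time in arithmetic operations.

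Our benchmark is the standard robust form of single linkage (Chaudhuri and Dasgupta, 2010; Campello et al., 2013).

**Definition 2.** *For $m\le |V|$, let $r_m(x)$ be the least $r$ with $|B(x,r)|\ge m$. For $x\ne y$, the mutual reachability distance is*
$$d_m(x,y)=\max\{d(x,y),\,r_m(x),\,r_m(y)\}.$$
*Let $u_m(x,y)$ be the least $t$ such that a chain of users joins $x$ to $y$ with all steps of $d_m$-length at most $t$. Let $\mathrm{MST}_m$ be the weight of a minimum spanning tree for $d_m$.*

So $u_m$ gives the merge heights of HDBSCAN with density parameter $m$. The case $m=1$ gives single linkage and the ordinary MST.

**Definition 3.** *A synthetic graph consists of a public graph $H$ with edge lengths and vertex counts, and a private address and level for each user. The address is a vertex of $H$ and the level is a positive number. The graph $H^+$ is obtained by joining each user to their address by an edge whose length is their level.*

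### 1.3 Our Results

Our main result is that every metric has a private synthetic graph that is accurate above the scale of the $k$-th nearest neighbor.

**Theorem 4** (Informal version of Theorems 11 and 12). *For some $k=O(\varepsilon^{-6}\log^6(n\log(2\Phi)/\delta))$, an $(\varepsilon,\delta)$-jointly node-private algorithm outputs a synthetic graph with the following guarantee. On any metric with at least $k$ users, with probability $1-\delta$, for all $x\neq y$:*

- *no $x$–$y$ path in $H^+$ is shorter than $d(x,y)$;*
- *some $x$–$y$ path has $O(\log n)$ edges, each of length $O(d_k(x,y))$.*

*The time is $n^{O(k)}\log(2\Phi)$. For Euclidean inputs it is polynomial in the input size and $1/\delta$.*

The accuracy adapts to the local density, and no radius $\rho$ has to be chosen.

**Theorem 5** (Informal version of Theorems 16 and 17). *Under the same conditions, the output determines a hierarchy $\hat u$ with $u_s\le\hat u\le O(u_k)$, where $s\le k$ is also polylogarithmic. It also determines a spanning path on the users of length $O(\mathrm{MST}_k)\le O(k)\cdot\mathrm{MST}_1$.*

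We then separate metrics from general graphs, using the same privacy notion and the same task on both sides.

**Theorem 6** (Informal version of Theorem 14). *For arbitrary weights and $\delta\le1/n$, linking every pair with $k$ common close neighbors, while keeping disconnected pairs apart, requires $k=\Omega(\sqrt{n/\log n})$.*

These results do not subsume those of Zou et al. (2026), who publish a labeled tree with a better approximation factor under weaker privacy. We have not optimized constants or the exponent in $k$. Polynomial time for general metrics remains open.

## 2 PRIVATE SYNTHETIC GRAPHS IN METRIC SPACES

We first collect users into tight groups, called *cores*. Deleting one member changes a core's average distances only slightly. The cores can therefore be linked by an algorithm that hides only small changes. The difficulty lies in forming them. For example, a ball around a chosen user can reveal that user's distances even after the center is erased.

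### 2.1 Warm up: peeling with a hard-core measure

Draw a set $S$ of mutually close users with probability proportional to $\lambda^{|S|}$, remove it, and repeat. Here $\lambda$ is small. A user $x$ may well be removed eventually. But whenever $x$ fits into the drawn set, it is included with odds only $\lambda$, so the others cannot tell whether or when this happened.

Formally, a *peeling process* keeps a pool $R$, initially $V$, and runs for a fixed number of steps. A *peeling step* $t$ draws $S_t\subseteq R$ with probability proportional to $w_t(S)$ and deletes it from $R$. The weights are nonnegative and fixed in advance. The weight $w_t(S)$ depends only on the data of $S$, and
$$w_t(\varnothing)>0,\qquad w_t(S\cup\{y\})\le\lambda\,w_t(S)\quad\text{for all }y\notin S.\tag{1}$$
The process may also have *side steps*, which produce outputs and delete users. For a fixed user $x$, the *view* consists of the sets $S_t\setminus\{x\}$, the side outputs, and the side deletions of users other than $x$.

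**Lemma 7.** *Let $0<\lambda\le\varepsilon/4$. Suppose that:*

*(a) given the earlier view, each side step's contribution to the view has the same law as on input $V\setminus\{x\}$, whatever has happened to $x$;*

*(b) while $x$ is in the pool, whether a side step deletes $x$ is determined by the earlier view and by coins used nowhere else.*

*Then the views on $V$ and on $V\setminus\{x\}$ are $(\varepsilon,e^{-\varepsilon^2/(16\lambda)})$-indistinguishable.*

The bound does not depend on the number of steps. The proof is in Appendix B.1.

### 2.2 Forming cores at all scales

Let $c>0$ be a sufficiently small absolute constant. Set
$$J=\lceil\log_2\Phi\rceil+9,\qquad L_j=2^j,\qquad \Lambda=\ln(nJ/\delta),$$
$$\lambda=\frac{c\varepsilon^2}{\Lambda},\quad \sigma^2=\kappa=\frac c\Lambda,\quad s=\Big\lceil\Big(\frac{\Lambda}{c\varepsilon}\Big)^4\Big\rceil,\quad M=e^{2s\Lambda},\quad k=\Big\lceil\frac{10s\Lambda}{\lambda}\Big\rceil .$$
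Write $D(S,T)$ for the average of $d(x,y)$ over $x\in S$ and $y\in T$, and abbreviate $D(\{y\},S)$ to $D(y,S)$.

For nonempty $S$, let $N_j(S)=1$ if $|S|\le k$ and $\operatorname{diam}(S)\le L_j$, and let $N_j(S)=0$ otherwise. The analysis uses only three properties:

- **(N1)** $N_j(S)$ depends only on the data of $S$, lies in $[0,e^{s\Lambda/2}]$, and does not increase when $S$ grows.
- **(N2)** $N_j(S)=0$ if $\operatorname{diam}(S)>L_j$.
- **(N3)** $N_j(S)\ge1$ if $|S|\le k$ and $S\subseteq B(z,L_j/4)$ for some $z\in V$.

Put $w_j(\varnothing)=M$, and $w_j(S)=\lambda^{|S|}N_j(S)$ for $S\neq\varnothing$. These weights satisfy (1). The large weight on the empty set suppresses small cores.

---
**Algorithm 1: Forming Cores**

**Input:** A metric $(V,d)$.
**Output:** Cores with scales, and an address and a level for each user.

Let $R\leftarrow V$. For $j=0,\dots,J$:

1. *Peel.* Repeat $n$ times: draw $S\subseteq R$ with probability proportional to $w_j(S)$. If $S\ne\varnothing$, make it a core of scale $L(S)=L_j$, named by the number of the draw. Delete its members from $R$, giving them address $S$ and level $L_j$.
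2. *Attach.* For each $y\in R$ and each core $S$ with $L(S)\le L_j/16$, add independent $\mathcal N(0,\sigma^2)$ noise to
$$f_j(y,S)=\min\{1,\max\{0,\,3-16D(y,S)/L_j\}\}.$$
If one of $y$'s noisy values exceeds $1/2$, delete $y$ from $R$. Give $y$ level $L_j$, with the first such core as address.

Users still in $R$ receive $\bot$.

---

An address is only the name of a core. Membership lists are never released, and attaching a user does not change a core's members.

**Lemma 8.** *With probability at least $1-\delta/20$, the following hold.*

*(a) Every core has at least $s$ members. After Peel at scale $j$, every ball $B(z,L_j/4)$ with $z\in V$ contains fewer than $k$ users of $R$.*

*(b) If $y$ receives address $S$ and level $\ell$, then $L(S)\le\ell$ and $\operatorname{diam}(S\cup\{y\})\le\ell$.*

*(c) If $|V|\ge k$, every user $y$ receives an address, with level below $128\,r_k(y)$.*

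*Parts (a) and (b) hold for every pseudometric, whatever the range of its distances.*

The next lemma reduces the hiding of a whole user to the hiding of a small change.

**Lemma 9.** *Let $\mathcal B$ be any algorithm that reads the names and scales of the cores and their pairwise values $D(S,T)$. Suppose it is $(\varepsilon/4,\delta/10)$-differentially private when the values involving one core $S$ each change by at most $L(S)/s$.*

*Run Algorithm 1 and tell each user their address and level. Publish the names and scales of the cores, the output of $\mathcal B$, and, for each core, the number of users with that address plus $\mathrm{Lap}(4/\varepsilon)$ noise. This algorithm is $(\varepsilon,\delta)$-jointly node-private on all pseudometrics.*

The condition on $\mathcal B$ is the $\rho$-node privacy of Zou et al. (2026), with $\rho=L(S)/s$ for core $S$. Proofs are in Appendices B.2 and B.3.

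### 2.3 Linking the cores

A core can afford only a few positive threshold tests. We therefore cap all degrees and recurse on the few cores that reach the cap. The triangle inequality lets such a core reach its other neighbors through a single partner. Let $h=\lceil\log_2 n\rceil$.

---
**Algorithm 2: Linking Cores**

**Input:** The cores, their scales, and $D$.
**Output:** A graph $H$ on the cores.

For $j=0,\dots,J$, let $A$ be the set of cores of scale at most $L_j$, and draw $\theta_S\sim\mathrm{Lap}(\kappa L_j)$ for each $S\in A$. A call $\mathrm{Test}(S,T,\tau)$ draws a fresh $Z\sim\mathrm{Lap}(\kappa L_j)$ and passes if
$$D(S,T)+Z\le\tau+L_j/2+\theta_S+\theta_T.$$
Repeat $h$ times, scanning pairs in order of their names:

1. Start with the empty graph $F$ on $A$. Consider each pair $S,T$ whose current degrees are below 16 and which $F$ does not yet join by at most $2h$ edges. Add $ST$ to $F$ if $\mathrm{Test}(S,T,3L_j)$ passes.
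2. Let $U$ be the vertices of degree 16 in $F$. For each $S\in U$ and $T\in A\setminus U$ that are both still unmatched in this round, match them if $\mathrm{Test}(S,T,L_j)$ passes.
3. Add the edges of $F$ and of the matching to $H$, each with length $6L_j$. Replace $A$ by $U$ together with its matched partners.

---

**Lemma 10.** *Algorithm 2 meets the condition on $\mathcal B$ in Lemma 9. With probability at least $1-\delta/20$, the following hold for every $j$.*

*(a) Every edge $ST$ added at scale $j$ has $D(S,T)<4L_j$.*

*(b) Any two cores of scale at most $L_j$ with $D(S,T)\le L_j$ are joined by at most $2h+1$ edges of length $6L_j$.*

Combining the two algorithms gives the main theorem.

**Theorem 11.** *Let $s=\Theta(\Lambda^4/\varepsilon^4)$ and $k=\Theta(\Lambda^6/\varepsilon^6)$ be as above. There are an absolute constant $C$ and an $(\varepsilon,\delta)$-jointly node-private algorithm running in time $n^{O(k)}\log(2\Phi)$. On every metric input with at least $k$ users, with probability at least $1-\delta$, it outputs a synthetic graph with these properties.*

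*(i) There are nonempty sets $X_v\subseteq V$, one per vertex of $H^+$, with $X_y=\{y\}$ for each user $y$. For every edge $vv'$ of length $\ell$, the set $X_v\cup X_{v'}$ has at least $s$ users and diameter at most $\ell$.*

*(ii) Any two users $x\neq y$ are joined in $H^+$ by at most $2\lceil\log_2n\rceil+3$ edges, each of length at most $C\,d_k(x,y)$.*

*(iii) Every vertex of $H$ is the address of at least $s$ users, and its published count is within 10% of their number.*

**Theorem 12.** *If the users are points of $\mathbb R^p$ with the Euclidean metric, the guarantees of Theorem 11 can be obtained, with different constants, in time $\mathrm{poly}(n,p,\log\Phi,1/\delta)$.*

Proofs are in Appendices B.4 and B.5.

## 3 LOWER BOUNDS

The lower bound for general graphs uses fingerprinting codes, in the form given by Bun et al. (2014).

**Theorem 13** (Tardos, 2008). *For $k\ge4$ and $0<\xi<1$, there are $m=O(k^2\log(k/\xi))$ and a joint distribution on a $k\times m$ binary matrix and a tracer. The tracer maps each word in $\{0,1\}^m$ to a row or to nobody, and has two properties.*

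1. *For any algorithm that sees all rows, the probability that its word agrees with every constant column and is traced to nobody is at most $\xi$.*
2. *For any algorithm that sees all rows except row $i$, its word is traced to $i$ with probability at most $\xi$.*

**Theorem 14.** *Let $\delta\le1/n$. Consider an $(\varepsilon,\delta)$-jointly node-private algorithm for arbitrary graphs on at most $n$ nodes. Suppose a fixed rule declares two nodes linked or not, using the public output and their two private outputs. Suppose that on every graph, with probability at least $2/3$, it links all pairs with at least $k$ common neighbors and no pair from different components. Then $k=\Omega(\sqrt{n/\log n})$.*

For comparison, two users of a metric with $k$ common neighbors at distance 1 have $d_k\le2$. Theorem 16 below links them at height $2C$. It links no pair that is disconnected in the graph of distances at most $2C$. For the possibly non-metric weights $1$ and $2C+1$, this is exactly the task in Theorem 14.

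Even in metrics, the density parameter cannot be constant.

**Proposition 15.** *Let $C\ge 1$ and $k\ge2$ be integers with $n\ge(C+2)k$ and $\Phi\ge C+1$. Suppose an $(\varepsilon,\delta)$-jointly node-private algorithm yields $u_1\le\hat u\le Cu_k$ with probability $1-\delta$ on every metric with at least $k$ users. Here $\hat u(x,y)$ is computed from the public output and the private outputs of $x$ and $y$. Then*
$$k\ge\frac{1}{C\varepsilon}\ln\frac{\varepsilon}{4\delta}.$$

Both proofs are in Appendix B.6.

## 4 APPLICATIONS TO HIERARCHICAL CLUSTERING AND SPANNING TREES

Let $\hat u(x,y)$ be the least $t$ such that $x$ and $y$ are connected in $H^+$ by edges of length at most $t$. This is an ultrametric on the users. The dendrogram of $H$ and its approximate cluster sizes are public, and each user learns their own place in it.

**Theorem 16.** *Whenever (i)–(iii) of Theorem 11 hold, all users $x\ne y$ satisfy*
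$$u_s(x,y)\le\hat u(x,y)\le C\,u_k(x,y).$$
*Moreover, their shortest-path distance in $H^+$ lies between $d(x,y)$ and $O(\log n)\,d_k(x,y)$.*

For a spanning tree, compute an MST of $H$ and number its vertices in depth-first preorder. Each user's *key* is the number of their address, with ties broken by the user's name. Keys can serve, for example, as privately communicated positions on a delivery route.

**Theorem 17.** *Whenever (i)–(iii) of Theorem 11 hold, the path that visits the users in order of their keys has length at most*
$$6C\cdot\mathrm{MST}_k\le24Ck\cdot\mathrm{MST}_1.$$

With fewer than $k$ users, every order is a $k$-approximation, so the ratio $O(k)$ needs no assumption on $|V|$. Proofs are in Appendix B.7.

## A Preliminaries

We use post-processing and basic composition freely. A quantity is *negligible* if it is at most $e^{-a\Lambda}$, where $a$ can be made arbitrarily large by decreasing $c$. A sum of $(nJ)^{O(1)}$ negligible quantities is at most $\delta/20$.

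Averaging the triangle inequality gives $D(S,T)\le D(S,P)+D(P,T)$. If $x\in S$ and $|S|\ge2$, then
$$|D(S,T)-D(S\setminus\{x\},T)|=\frac{|D(x,T)-D(S\setminus\{x\},T)|}{|S|}\le\frac{\operatorname{diam}(S)}{|S|}.\tag{2}$$

The next lemma is a standard form of adaptive Gaussian composition; compare Feldman and Zrnic (2021).

**Lemma 18.** *Let $P,Q$ be laws of adaptive processes with identical conditional steps, except for steps with laws $\mathcal N(m_i,\sigma^2I)$ and $\mathcal N(m_i',\sigma^2I)$. Suppose $\sum_i\|m_i-m'_i\|^2/\sigma^2\le\mu^2\le\varepsilon/2$ on every transcript. Then $P$ and $Q$ are $(\varepsilon,e^{-\varepsilon^2/(4\mu^2)})$-indistinguishable.*

*Proof.* For $\theta\ge1$, the conditional $\theta$-th moment under $P$ of the likelihood ratio of step $i$ is $\exp(\theta(\theta+1)\|m_i-m_i'\|^2/(2\sigma^2))$. Dividing by these factors gives a martingale, so $\mathbb E_P(dP/dQ)^\theta\le e^{\theta^2\mu^2}$. Markov's inequality with $\theta=\varepsilon/(2\mu^2)$ bounds $P[dP/dQ>e^\varepsilon]$ as required. The other direction is symmetric. □

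## B Missing Proofs

### B.1 Proof of Lemma 7

Condition on the coins in (b); the conclusion is preserved by averaging over them. Let $P$ and $Q$ be the laws of the view on $V$ and on $V\setminus\{x\}$.

For peeling step $t$, define
$$a_t(S)=\frac{w_t(S\cup\{x\})}{w_t(S)}\in[0,\lambda],$$
with value 0 when $w_t(S)=0$. If the rule in (b), applied to the earlier view, would already have deleted $x$, set $a_t\equiv0$ instead. Let $\bar a_t$ be the conditional mean of $a_t(S_t)$ under $Q$, and put
$$\pi_t=\prod_{i\le t}(1+\bar a_i)^{-1},\qquad \pi_0=1.$$
Both $\bar a_t$ and $\pi_t$ are determined by the view before step $t$.

Suppose $x$ has not yet been peeled. Let $q(S)$ be the conditional probability of drawing $S$ under $Q$. On input $V$, the normalizing sum is larger by the factor $1+\bar a_t$. So the process draws $S$ with probability $q(S)/(1+\bar a_t)$, and $S\cup\{x\}$ with probability $q(S)a_t(S)/(1+\bar a_t)$.

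Once $x$ has been peeled, the view evolves as under $Q$. Side steps contribute a factor 1 to the likelihood ratio, by (a). Summing over the step at which $x$ is peeled, if any, the likelihood ratio after step $t$ is
$$Y_t=\pi_t+\sum_{i\le t}\pi_ia_i(S_i),$$
where $S_i$ now denotes the set in the view. Since $\pi_{t-1}=\pi_t(1+\bar a_t)$,
$$Y_t-Y_{t-1}=\pi_t\,(a_t(S_t)-\bar a_t).$$

Under $Q$, this increment has conditional mean zero and absolute value at most $\lambda$. Its conditional variance is at most
$$\lambda\pi_t\bar a_t=\lambda(\pi_{t-1}-\pi_t).$$
These variance bounds telescope, which is why the number of steps does not matter.

Use $e^z\le1+z+z^2$ for $|z|\le1$. For $|\theta|\le1/\lambda$, it shows that $\exp(\theta(Y_t-1)-\theta^2\lambda(1-\pi_t))$ is a supermartingale. Hence the final ratio $Y=dP/dQ$ satisfies
$$\mathbb E_Q\,e^{\theta(Y-1)}\le e^{\theta^2\lambda}.$$

Take $\theta=\varepsilon/(4\lambda)\in[1,1/\lambda]$. For any event $E$,
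$$P(E)-e^\varepsilon Q(E)\le\mathbb E_Q(Y-1-\varepsilon)_+\le\theta^{-1}e^{\theta^2\lambda-\theta\varepsilon}\le e^{-\varepsilon^2/(16\lambda)}.$$
Using $-\theta$ and $e^{-\varepsilon}\le1-\varepsilon/2$,
$$Q(E)-e^\varepsilon P(E)\le Q[Y\le1-\varepsilon/2]\le e^{\theta^2\lambda-\theta\varepsilon/2}=e^{-\varepsilon^2/(16\lambda)}.\qquad\square$$

### B.2 Proof of Lemma 8

**(a)** By (N1), the nonempty sets of size below $s$ have total weight at most $n^se^{s\Lambda/2}\le Me^{-s\Lambda/2}$. So each draw returns such a set with negligible probability.

Suppose some ball $B(z,L_j/4)$ contains $k$ users of $R$. By (N3), the nonempty sets have total weight at least
$$(1+\lambda)^k-1\ge e^{5s\Lambda}-1\ge M^2.$$
The draw is then empty with probability at most $1/M$.

If such a ball remains after Peel, it was present at all $n$ draws. One of those draws was empty, since $n$ nonempty draws exhaust the pool. This event has probability at most $n/M$, which is negligible.

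**(b)** Each Gaussian has absolute value below $1/2$, except with negligible probability. Assume this for all of them. For members of a core, the claim is (N2). If $y$ attaches to $S$ at scale $j$, then $f_j(y,S)>0$, so $D(y,S)<3L_j/16$. Since $\operatorname{diam}(S)\le L_j/16$, every member of $S$ is within $L_j/4$ of $y$.

**(c)** Let $r=r_k(y)\in[1,\Phi]$, and choose $i$ with $4r\le L_i<8r$. By (a), some $z\in B(y,r)$ has left the pool by the end of Peel at scale $i$. By (b), its address $S$ satisfies $L(S)\le L_i$ and $D(y,S)\le r+L_i\le2L_i$.

Thus $f_{i+4}(y,S)=1$, and $i+4\le J$. If $y$ is still in the pool at that Attach step, it leaves then. Its level is at most $16L_i<128r$. □

### B.3 Proof of Lemma 9

Fix $x\in V$. We compare four experiments.

- $\mathsf E_0$ is the run on $V\setminus\{x\}$.
- $\mathsf E_1$ is the run on $V$ in which $x$ takes part in the draws but is *ignored* by the cores. This means that every core $S$ is replaced by $S\setminus\{x\}$, and discarded if that is empty, and that $x$ is omitted from the counts.
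- $\mathsf E_2$ is the run on $V$ with a *guard*. Let $S_x$ be the core containing $x$, if there is one. The guard fails if $|S_x|<s$. It also fails if, at the start of a later Attach step $j$, the ball $B(x,L_j/4)$ contains at least $k$ users of $R$. From the moment of failure, $x$ is ignored as in $\mathsf E_1$.
- $\mathsf E_3$ is the actual run on $V$.

**$\mathsf E_0$ versus $\mathsf E_1$.** Treat Attach, $\mathcal B$ and the counts as side steps, omitting $x$'s own noisy values from their outputs. In $\mathsf E_1$, their effect on the view depends only on the earlier view and the data of $V\setminus\{x\}$. Whether $x$ attaches is determined by the earlier view and by $x$'s own Gaussians, which can be drawn in advance.

Lemma 7 applies with $\varepsilon/4$. The views are $(\varepsilon/4,e^{-\Lambda/(256c)})$-indistinguishable. They determine the public output and the other users' private outputs.

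**$\mathsf E_1$ versus $\mathsf E_2$.** We compare complete transcripts of Algorithm 1, including the membership of $x$. Given the same past, the two experiments have the same pool and the same core names. Their draws therefore have the same law. They can differ only in the means of the noisy values for pairs $(y,S_x)$, and only while the guard holds.

Consider Attach at a scale $j$ with $L_j\ge16L(S_x)$. If $f_j(y,S_x)$ or $f_j(y,S_x\setminus\{x\})$ is positive, then
$$d(y,x)\le 3L_j/16+L(S_x)\le L_j/4.$$
By the guard, fewer than $k$ means differ. By (2), each differs by at most $16L(S_x)/(sL_j)$. Summing the geometric series over scales, the total squared difference divided by $\sigma^2$ is at most
$$\mu^2:=\frac{2k}{s^2\sigma^2}\le\frac{22\Lambda^3}{sc^2\varepsilon^2}\le\frac{22c^2\varepsilon^2}{\Lambda}$$
on every transcript. By Lemma 18, the transcripts are indistinguishable with parameter $\varepsilon/4$ and a negligible additive term.

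Now fix a transcript. The inputs to $\mathcal B$ differ only if $S_x$ exists and the guard held. In that case, by (2), only the values involving $S_x$ change, each by at most $L(S_x)/s$. At most one count changes, by 1. Composition shows that the outputs of the two experiments are $(3\varepsilon/4,3\delta/20)$-indistinguishable.

**$\mathsf E_2$ versus $\mathsf E_3$.** These runs can be coupled to agree until the guard fails. By Lemma 8(a), their total variation distance is at most $\delta/20$.

Chaining the three comparisons gives privacy parameter $\varepsilon$. In either direction, the additive term is at most $e(\delta/20+3\delta/20+\delta/20)<\delta$. □

### B.4 Proof of Lemma 10

**Privacy.** Suppose the values involving a core $S$ change by at most $\rho=L(S)/s$. Fix the outcomes of all tests; these determine which tests are made. At each scale, $S$ takes part in at most $17h$ passing tests.

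Decrease $\theta_S$ by $\rho$, and decrease by $2\rho$ the variable $Z$ of each passing test involving $S$. On the changed input, every failing test still fails and every passing test still passes. This translation changes the logarithm of the noise density by at most $(1+34h)\rho/(\kappa L_j)$ at scale $j$.

Only scales with $L_j\ge L(S)$ involve $S$. The total is therefore at most $2(1+34h)/(\kappa s)\le\varepsilon/4$. The same argument applies in reverse, so the algorithm is $(\varepsilon/4,0)$-differentially private.

**Accuracy.** With probability at least $1-\delta/20$, every Laplace variable at every scale $j$ has absolute value below $L_j/6$. A test then passes if $D(S,T)\le\tau$, and passing implies $D(S,T)<\tau+L_j$. This proves (a).

For (b), we first show that $A$ shrinks. The graph $F$ has no cycle of length at most $2h+1$. If it had at least $2|A|$ edges, repeatedly deleting vertices of degree at most 2 would leave a nonempty subgraph of minimum degree at least 3. A ball of radius $h$ in that subgraph would have at least $3\cdot2^h-2>n$ vertices, which is impossible.

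Thus, when $A\neq\varnothing$, we have $16|U|<4|A|$, and the next set has size at most $2|U|<|A|/2$. After $h$ rounds it is empty.

Now let $D(S,T)\le L_j$, and consider the last round that starts with both cores in $A$. One of them, say $T$, is outside $U$ and unmatched in that round.

- If $S\notin U$, both degrees stayed below 16. Either a path of at most $2h$ edges already joined the pair, or the pair was tested and added.
- If $S\in U$, then $S$ is matched to some $P\notin U$, since otherwise it would have been matched to $T$. We have $D(P,T)\le D(P,S)+D(S,T)<3L_j$. As in the first case, $F$ joins $P$ and $T$ by at most $2h$ edges. Adding the edge $SP$ completes the path. □

### B.5 Proofs of Theorems 11 and 12

*Proof of Theorem 11.* Privacy follows from Lemmas 9 and 10. Each draw enumerates subsets of size at most $k$, and all other steps take polynomial time per scale.

Assume the events of Lemmas 8 and 10. Assume also that every count has noise at most $s/10$, which fails with probability at most $\delta/20$. Since each core has at least $s$ members, (iii) follows.

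For (i), let $X_v$ be the members of core $v$. Edges at users are covered by Lemma 8(a,b). For an edge $ST$ added at scale $j$, any member of $S$ and any member of $T$ are within distance $L(S)+D(S,T)+L(T)\le6L_j$. Each core itself has diameter at most $L_j$.

For (ii), let $t=d_k(x,y)\in[1,\Phi]$, and let $S,T$ be the two addresses. Both levels, and hence both scales, are below $128t$. So $D(S,T)\le257t$. Choose $j\le J$ with $257t\le L_j<514t$. Lemma 10(b) joins $S$ and $T$ by at most $2h+1$ edges of length $6L_j$. Adding the two users' edges proves (ii), with $C=3084$. □

*Proof of Theorem 12.* Apply a random linear map into $\mathbb R^q$, chosen independently of the data, with $q=O(\log(n/\delta))$. By the Johnson–Lindenstrauss lemma (Johnson and Lindenstrauss, 1984), it can be scaled so that the new distances $d'$ satisfy $d\le d'\le2d$ with probability $1-\delta/2$.

Run the algorithm on $d'$ with range $2\Phi$. Redefine $N_j(S)$ as the number of points of the lattice $\frac{L_j}{2\sqrt q}\mathbb Z^q$ that are within $L_j/2$ of every point of $S$.

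The lattice has covering radius $L_j/4$, which gives (N3), and (N2) is immediate. By a volume comparison, a ball of radius $L_j/2$ contains $2^{O(q)}=e^{O(\Lambda)}$ lattice points. This gives (N1) for small $c$.

To make a draw, list the lattice points $z$ that are within $L_j/2$ of $n_z\ge1$ pool users. Choose the empty set with weight $M$, or a point $z$ with weight $(1+\lambda)^{n_z}-1$. In the latter case, choose a nonempty subset $S$ of those $n_z$ users with probability proportional to $\lambda^{|S|}$. This samples from $w_j$ in time $\mathrm{poly}(n)\,2^{O(q)}$.

Lemma 9 gives privacy for every fixed map. The total failure probability is at most $\delta/2+3\delta/20$. Since $d\le d'\le 2d$, properties (i)–(iii) transfer to $d$ with $C$ doubled. □

### B.6 Proofs of the lower bounds

*Proof of Theorem 14.* We may assume $4\le k\le n/4$. Take the code of Theorem 13 with $\xi=1/(20k)$, and suppose that $1+k+m\le n$.

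Form a graph on the nodes $a,z_1,\dots,z_k,y_1,\dots,y_m$. Join $a$ to every $z_i$. Join $z_i$ to $y_j$ exactly when entry $(i,j)$ of the matrix is 1. Run the algorithm, and let bit $j$ of a word record whether $a$ and $y_j$ are linked.

If column $j$ is all ones, then $a$ and $y_j$ have $k$ common neighbors. If it is all zeros, $y_j$ is isolated. So the word agrees with all constant columns with probability at least $2/3$. It is then traced to some row with probability at least $2/3-\xi\ge1/2$, and to some fixed row $i$ with probability at least $1/(2k)$.

The word does not use the private output of $z_i$. With $z_i$ deleted, it is traced to $i$ with probability at most $\xi$. Applying privacy for each fixed code and averaging gives
$$\frac1{2k}\le e^\varepsilon\xi+\delta\le\frac{e}{20k}+\frac1{4k},$$
a contradiction. Hence $n<1+k+m=O(k^2\log k)$. □

*Proof of Proposition 15.* Take groups $G_0,\dots,G_{C+1}$ of $k$ users each. Distinct users in $G_i$ and $G_{i'}$ are at distance $\max\{1,|i-i'|\}$. For $x\in G_0$ and $y\in G_{C+1}$ we have $u_k(x,y)=1$. So $\hat u(x,y)\le C$ with probability at least $1-\delta$.

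After the $Ck$ users of the middle groups are deleted, $u_1(x,y)=C+1$. The same event now has probability at most $\delta$. Applying Definition 1 once for each deletion gives
$$\frac12\le1-\delta\le e^{Ck\varepsilon}\delta+\frac{e^{Ck\varepsilon}-1}{e^\varepsilon-1}\,\delta\le\frac{2\delta}{\varepsilon}\,e^{Ck\varepsilon}.\qquad\square$$

### B.7 Proofs of the applications

*Proof of Theorem 16.* Take any $x$–$y$ path in $H^+$, and choose one user from $X_v$ at each vertex $v$. By (i), two consecutive choices lie in a set of at least $s$ users whose diameter is at most the length of the edge. If they are distinct, their $d_s$-distance is at most that length.

Thus the longest edge of the path has length at least $u_s(x,y)$, and the whole path has length at least $d(x,y)$. For the upper bound on $\hat u$, apply (ii) to each step of a chain attaining $u_k(x,y)$. For the upper bound on the shortest-path distance, apply (ii) to $x,y$ directly. □

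*Proof of Theorem 17.* Let $T$ be the chosen MST of $H$ together with all user edges. It is an MST of $H^+$. Some depth-first traversal of $T$ visits the users in key order. By Theorem 16, the path on the users has length at most twice the weight of $T$.

Let $b(t)$ be the number of components of the graph on $V$ formed by pairs with $d_k\le t$. Let $b^+(t)$ be the number of components of $H^+$ restricted to edges of length at most $Ct$.

By (ii), at most $b(t)$ of the latter components contain users. By (iii), each component without users contains the address of some user. That user is then isolated, and different components give different users. Hence $b^+(t)\le2b(t)$.

If $b(t)=1$, no user is isolated, so $b^+(t)=1$. In all cases $b^+(t)-1\le3(b(t)-1)$. By Kruskal's algorithm, the weight of $T$ is
$$C\int_0^\infty(b^+(t)-1)\,dt\le3C\int_0^\infty(b(t)-1)\,dt=3C\cdot\mathrm{MST}_k.$$

Finally, take a closed tour of $V$ of length at most $2\,\mathrm{MST}_1$. Each $r_k(y)$ is at most the total length of the $k-1$ tour edges that follow $y$. So $\sum_yr_k(y)\le2(k-1)\mathrm{MST}_1$. Since $d_k(x,y)\le d(x,y)+r_k(x)+r_k(y)$, the tour has $d_k$-length at most $4k\,\mathrm{MST}_1$. Therefore $\mathrm{MST}_k\le4k\,\mathrm{MST}_1$. □
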